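# Posterior drift or covariate shift? Identification in overparametrized models with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether data can show that the loadings of a large linear model have moved, when the conditional covariance of the predictors may respond to past observations. There are $p$ predictors and $N$ dates, with $p/N$ bounded away from zero. We first take any drift of amplitude at most a small constant times $\varepsilon^2$, in a model with i.i.d. Gaussian predictors and noise. Its data are asymptotically indistinguishable from those of a mixture of models with constant loadings, heteroskedastic noise, and a conditional covariance that moves by at most $\varepsilon$. This holds at every signal-to-noise ratio. For weak signals and a known reference covariance, we find the exact value of $\varepsilon$ at which drift of unknown orientation stops being detectable. A single test attains it for all piecewise continuous drift patterns. In the same regime, we compute the largest return per unit of leverage that a timing strategy can guarantee under constant loadings.

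***Keywords—*** Overparametrization, Posterior Drift, Covariate Shift, Predetermined Regressors, Market Timing.

## 1 Introduction

Since Kelly et al. (2024), linear models with very many parameters have become a common tool for forecasting returns. Their performance varies widely across periods, and there are two candidate explanations. Under *posterior drift*, the loadings of returns on predictors move. Under *covariate shift*, the loadings stay put and the law of the predictors moves.

Coqueret and Laguerre (2025) develop the first explanation. For isotropic predictors, they show that the expected return of a ridge timing strategy is proportional to the alignment $\langle\beta_{\rm is},\beta_{\rm oos}\rangle$ between in-sample and out-of-sample loadings. They ascribe unstable backtests to changes in these loadings. Capponi et al. (2025) study how to choose a model and a window under such instability.

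The present paper asks whether this attribution can be checked. We allow a form of covariate shift that is hard to exclude in time series: the conditional covariance of the predictors may depend on past data. We call this *feedback*. With few predictors, it does not prevent consistent estimation (Lai and Wei, 1982). With many predictors and a weak signal, however, a fitted forecast is only slightly correlated with the true premium. A small change of covariance in the right two directions can then reverse the sign of a backtest. We show that such a change can imitate drift in every statistic at once, and we determine how large it must be.

Tests for a break in the loadings go back to Chow (1960), and Hansen (2000) allows the law of a fixed number of regressors to change. Gao and Wang (2022) and Cho et al. (2024) treat dense high-dimensional loadings under a covariance that does not change. The closest work concerns regressors that depend on past errors (Stambaugh, 1999). Mikusheva and Sølvsten (2025) show that many such regressors can make least squares inconsistent, and they correct it for a linear form of feedback. Lattimore (2023) and Lin et al. (2023) prove lower bounds for estimation under adaptive designs. Our impossibility results apply to all procedures, and they use predictors whose conditional covariance stays close to the identity at every date.

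Our contributions are threefold and are listed in Table 1. Sections 3 and 4 apply them to a single break and to counterfactual returns.

| Result | Question | Signal | Answer |
|---|---|---|---|
| Theorem 1 | Is a given drift of fixed size identified? | Any | Not if its amplitude is below $\varepsilon^2/C$ |
| Theorem 2 | How much feedback hides a drift pattern? | Weak | Exact threshold and a test that attains it |
| Theorem 3 | What return can be guaranteed without drift? | Weak | Exact value and a strategy that attains it |

**Table 1: Summary of the results.** All limits are taken with $p/N\to c\in(0,\infty]$.

The proofs adapt several known ideas. The imitating model ties its behavior to the error in the observer's Gaussian posterior, as in Schalkwijk and Kailath (1966) and Kyle (1985). It splits that posterior in the manner of Aumann and Maschler (1995). The test combines the quadratic statistics of Dicker (2014) and Kong and Valiant (2018) with a recursion close to the online decorrelation of Deshpande et al. (2018).

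**Notations.** $\mathcal F_t$ is generated by the data up to date $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. *Predictable* means $\mathcal F_{t-1}$-measurable. We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and TV for total variation distance. A function $h$ on $[0,1]^2$ is *piecewise continuous* if $[0,1]$ splits into finitely many intervals of positive length such that $h$ is uniformly continuous on each product of two of them. We set $h_{tj}=h(t/N,j/N)$.

## 2 Theoretical grounding

### 2.1 Setup: posterior drift and feedback

We observe $(x_t,y_t)\in\mathbb R^p\times\mathbb R$ for $t=1,\dots,N$, where $y_t$ is the return that follows the predictors $x_t$. A **drift model** is
$$y_t=x_t'\beta_t+e_t,\qquad (x_t,e_t)\ \text{i.i.d. }\mathcal N(0,I_{p+1}).\tag{1}$$
The competing explanation keeps the loadings fixed.

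**Definition 1.** A law is a **stable model** with feedback at most $\varepsilon$ if, for some fixed $\beta\in\mathbb R^p$ and all $t$,
$$y_t=x_t'\beta+e_t,\qquad \mathbb E[e_t\mid\mathcal F_{t-1},x_t]=0,\qquad \|\Sigma_t-I\|_{\rm op}\le\varepsilon,\tag{2}$$
where $\Sigma_t=\mathbb E_t[x_tx_t']$, and if, for all unit vectors $a$,
$$\mathbb E_t[e_t^8]\le M,\qquad \mathbb E_t[(a'x_t)^8]\le M,\qquad \mathbb E_t[(\|x_t\|^2/p-1)^4]\le M/p^2.\tag{3}$$
Here $M$ is any fixed number above a certain absolute constant. We denote this class by $\mathcal S(\varepsilon)$.

The noise of a stable model may be conditionally heteroskedastic. A general invertible reference covariance $\Sigma$ is covered by replacing $x_t$ with $\Sigma^{-1/2}x_t$. Our test and our strategy then require $\Sigma$ to be known.

**Assumption 2.1.** $N\to\infty$ and $p/N\to c\in(0,\infty]$.

The complexity $c$ refers to the whole sample. When $c=\infty$, we read $1/c=0$ and $c(e^{1/c}-1)=1$.

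### 2.2 Drift of fixed size

**Theorem 1.** *Let Assumption 2.1 hold and fix $\varepsilon\in(0,1/2]$. Set $\rho=\varepsilon^2/C$, where $C$ is a sufficiently large constant that depends only on $c$. Consider any drift model whose loadings are deterministic or predictable and satisfy $\max_t\|\beta_t-\bar\beta\|\le\rho$ for some deterministic $\bar\beta$. Call its law $\mathbb Q$.*

*Then, for large $N$, there are stable models $\mathbb P_\beta\in\mathcal S(\varepsilon)$ with loadings $\beta$ whose mixture $\mathbb P$ over $\beta\sim\mathcal N(\bar\beta,\rho I/p)$ satisfies*
$$\mathrm{TV}(\mathbb P,\mathbb Q)\to0 .$$
*Hence every test of level $\alpha$ on $\mathcal S(\varepsilon)$ has power at most $\alpha+o(1)$ against $\mathbb Q$.*

The proof is in Appendix C. The amplitude $\rho$ does not shrink with $N$, and $\bar\beta$ is unrestricted. The test may even be designed with full knowledge of the path $(\beta_t)$. The theorem also covers $c<1$, where least squares is available.

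### 2.3 The case of weak signals

We now locate the exact boundary in the weak-signal regime, which is the relevant one for returns (Shen and Xiu, 2025). Let $s=s_N$ be the scale of the loadings.

**Assumption 2.2.** $s\to0$, $\ Ns^2/\sqrt p\to\infty$, and $\varepsilon=\varepsilon_N$ satisfies
$$\frac{\varepsilon}{s\sqrt{N/p}}\to\lambda\in[0,\infty).$$

The second condition places the signal above the classical detection boundary for dense regressions (Verzelen and Villers, 2010). We write $r=s^2\sqrt{N/p}$, so that it reads $r\sqrt N\to\infty$.

We describe a drift pattern by its alignments. Let $k$ be a piecewise continuous, positive semidefinite kernel on $[0,1]^2$. The class $\mathcal D(k)$ consists of the drift models with deterministic loadings such that
$$\max_{t,j}\big|\langle\beta_t,\beta_j\rangle/s^2-k_{tj}\big|\le N^{-1/3}.$$
This covers breaks, recurring regimes and gradual decay, and it leaves the orientation of the path in $\mathbb R^p$ unknown. Define
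$$[h,g](\tau)=\int_0^\tau h(\tau,u)g(\tau,u)\,du,\qquad (\mathcal Tf)(\tau)=f(\tau)+\frac1c\int_0^\tau e^{(\tau-u)/c}f(u)\,du,$$
and
$$B(v)=\sup_{0\le\tau\le1}\mathcal T[k-v,k-v](\tau),\qquad\boxed{\ \lambda_*^2=\inf_{v>0}\frac{B(v)}v.\ }\tag{4}$$

**The test.** Enumerate the pairs $(h,J)$ in which $J\subset[0,1]$ is an interval with rational endpoints and $h$ is a step function on a regular grid of $[0,1]^2$, with rational values in $[-1,1]$. For each of the first $N$ pairs, compute
$$d_t=\frac1{\sqrt{Np}}\sum_{j<t}h_{tj}x_jy_j-\frac1p\sum_{j<t}(x_jx_j'-I)d_j,\qquad \omega_t=\mathbb 1\{t/N\in J\}+\frac1p\sum_{j>t}\omega_j .\tag{5}$$
Set $H_t=(Np)^{-1/2}\sum_{j<t}h_{tj}$ and $w=e^{N/p}$. The $i$-th pair *excludes* a value $V\ge0$ if $\max_t\|d_t\|\le2w$ and
$$\frac1N\sum_t\omega_t\big(y_tx_t'd_t-VH_t\big)>\frac{\varepsilon\sqrt V}N\sum_{t/N\in J}\|d_t\|+w\varepsilon V\sqrt{\frac Np}+\frac{14\,iM^{1/4}w^3(1+V)}{\sqrt{\alpha N}}.\tag{6}$$
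Let $\mathcal C$ be the set of values that no pair excludes. The test rejects stability when $\mathcal C$ is empty. It uses neither $k$ nor $s$.

**Theorem 2.** *Let Assumptions 2.1 and 2.2 hold, and fix $\alpha\in(0,1)$.*

*(i) Suppose $v>0$ and $B(v)<\lambda^2v$. Then there are a mixture of laws in $\mathcal D(k)$ and a mixture of laws in $\mathcal S(\varepsilon)$ with $\|\beta\|^2=(v+o(1))s^2$ whose total variation distance tends to zero.*

*(ii) Under every law in $\mathcal S(\varepsilon)$, the set $\mathcal C$ contains $\|\beta\|^2$ with probability at least $1-\alpha$. If $B(v)>\lambda^2v$ on a closed set $F\subset[0,\infty)$, then $\mathcal C\cap s^2F=\emptyset$ with probability tending to one, uniformly on $\mathcal D(k)$.*

*Consequently, if $\lambda>\lambda_*$, every test of level $\alpha$ on $\mathcal S(\varepsilon)$ has worst-case power at most $\alpha+o(1)$ on $\mathcal D(k)$. If $\lambda<\lambda_*$, the test above has level $\alpha$ and its power tends to one uniformly on $\mathcal D(k)$.*

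The proof is in Appendix D. The critical feedback is $\varepsilon_*=\lambda_*s\sqrt{N/p}$, which tends to zero. Above it, no backtest, rolling regression or change-point algorithm can reliably separate the drift pattern from constant loadings.

**Remark 1.** The dependence on the past is essential. Suppose that the observations of a stable model are independent, with $\varepsilon\to0$ at any rate. Average $x_ty_t$ over two disjoint periods of length proportional to $N$, and take the scalar product of the two averages. Its mean is $\|\beta\|^2(1+O(\varepsilon))$ and its variance is $O(p/N^2+\|\beta\|^2/N)$. It therefore equals $\|\beta\|^2+o_P(\|\beta\|^2+s^2)$, whichever periods are chosen.

Under $\mathcal D(k)$, the same statistic equals $s^2$ times the average of $k$ over the two periods, up to $o_P(s^2)$. Comparing two such statistics detects any $k$ that is not almost everywhere constant.

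### 2.4 Portfolio performance under feedback

We next ask what can be earned when the loadings really are constant. Let $\mathcal S_s(\varepsilon)$ consist of the laws in $\mathcal S(\varepsilon)$ with
$$\big|\|\beta\|^2/s^2-1\big|\le N^{-1/3},\qquad |\mathbb E_t[e_t^2]-1|\le2s^2 .$$
A strategy chooses positions $\pi_t$ as functions of $\mathcal F_{t-1}$ and $x_t$, subject to the leverage budget $N^{-1}\sum_t\pi_t^2\le1$. Its average return is $\bar R=N^{-1}\sum_t\pi_ty_t$. Since returns have variance close to one, $\bar R$ plays the role of a Sharpe ratio.

For a continuous $\phi:[0,1]\to[0,1]$, let $q_\phi$ solve $q'=1+\phi^2q/c$ with $q(0)=0$. Define
$$\gamma_*^2=\inf\Big\{\int_0^1(1-\phi)^2q_\phi\ :\ \phi^2q_\phi\le\lambda^2\text{ on }[0,1]\Big\}.\tag{7}$$

**Theorem 3.** *Let Assumptions 2.1 and 2.2 hold with $\lambda>0$.*

*(i) If $\gamma>\gamma_*$, every sequence of strategies satisfies $\inf_{\mathcal S_s(\varepsilon)}\mathbb P(\bar R\ge\gamma r)\to0$.*

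*(ii) If $\gamma<\gamma_*$, some sequence of strategies satisfies $\inf_{\mathcal S_s(\varepsilon)}\mathbb P(\bar R\ge\gamma r)\to1$.*

*Moreover, $\gamma_*=0$ if and only if $\lambda^2\ge c(e^{1/c}-1)$.*

The proof is in Appendix E. For a suitable $\phi$, with $\phi_t=\phi(t/N)$, the optimal position is proportional to $(1-\phi_t)x_t'b_t$, where $b_1=0$ and
$$b_{t+1}=b_t+\frac{x_ty_t}{\sqrt{Np}}-\frac{\phi_t}p(x_tx_t'-I)b_t.\tag{8}$$
The last term uses the fact that feedback which hurts the position also reveals information on $\beta$ through the predictors.

When $c=\infty$, formula (7) reduces to $\gamma_*^2=\int_0^1(\sqrt\tau-\lambda)_+^2\,d\tau$. When $c$ is finite and $\varepsilon/s$ is fixed, the guaranteed return vanishes at order $r$ exactly when
$$c\ \ge\ \frac1{\log(1+\varepsilon^2/s^2)} .$$

## 3 Illustration: a single break

Consider two regimes of equal length, with $\|\beta_{\rm is}\|=\|\beta_{\rm oos}\|=s$ and $\langle\beta_{\rm is},\beta_{\rm oos}\rangle=\varrho s^2$. Then
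$$[k-v,k-v](\tau)=\tau(1-v)^2+\tfrac12\{(\varrho-v)^2-(1-v)^2\}\mathbb 1\{\tau>1/2\}.$$
This function is nonnegative and largest at $\tau=1$. So is its image under $\mathcal T$, because $\mathcal Tf(\tau)=f(\tau)+c^{-1}\int_0^\tau\mathcal Tf$. Set $a_2=e^{1/(2c)}/2$ and $a_1=c(e^{1/c}-1)-a_2$. We obtain $B(v)=a_1(1-v)^2+a_2(\varrho-v)^2$, and hence
$$\lambda_*^2=2\sqrt{(a_1+a_2)(a_1+a_2\varrho^2)}-2(a_1+a_2\varrho).$$

A complete reversal of the loadings ($\varrho=-1$) has $\lambda_*^2=2e^{1/(2c)}$. At $s^2=0.05$ and $c=50$, this gives $\varepsilon_*\approx4.5\%$. For orthogonal loadings, $\varepsilon_*\approx2.0\%$. These numbers evaluate the limiting formula and are not finite-sample guarantees.

## 4 Counterfactual returns

Coqueret and Laguerre (2025) also ask what a strategy would have earned in an unchanged environment. In a stable model with the feedback removed, the position $a'x_t$ would earn $a'\beta$ on average. Even this quantity cannot be estimated consistently.

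**Corollary 1.** *Let Assumption 2.1 hold, let $\varepsilon$ and $\rho$ be as in Theorem 1, and let $a$ be a given unit vector. Every estimator $\hat T$ satisfies*
$$\liminf_N\ \sup_{\mathcal S(\varepsilon)}\mathbb P\big(|\hat T-a'\beta|\ge\rho/3\big)\ge1/2 .$$

*Proof.* Apply Theorem 1 with $\beta_t=0$ and $\bar\beta=\rho a$. The law $\mathbb Q$ is itself stable and has $a'\beta=0$. Under the mixture $\mathbb P$, we have $a'\beta=\rho+o_P(1)$. The claim follows from $\mathrm{TV}(\mathbb P,\mathbb Q)\to0$. ∎

## 5 Conclusion

When the number of predictors is comparable to the sample size, evidence for posterior drift rests on assumptions about how the predictors respond to the past. Under weak signals, formula (4) states exactly how strong such an assumption must be, and formula (7) gives the cost of feedback to an investor.

The results have three limitations. The drift models have i.i.d. Gaussian predictors, which only idealize random Fourier features. The exact constants require weak signals and a known reference covariance. Finally, the imitating feedback is a worst case: we show that the data cannot exclude it, and we do not claim that markets generate it.

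# Appendix

Throughout, $N$ is large and $N\le C_0p$, where $C_0=1+1/c$. Terms $o_P(1)$ that depend on $t$ are uniform in $t\le N$. The matrix $X$ has rows $x_t'$. When these are i.i.d. standard normal, $\|X\|_{\rm op}^2\le4(N+p)$ with probability tending to one.

## A Preliminary results

**Lemma 1.** *Let $\Delta_j\in\mathbb R^p$ be martingale differences such that $\mathbb E_j\|\Delta_j\|^4\le K^2/N^2$ and $\|\mathbb E_j[\Delta_j\Delta_j']\|_{\rm op}\le K/(Np)$, for a fixed $K$. Then*
$$\Big\|\sum_{j<t}\Delta_j\Big\|^2=\sum_{j<t}\mathbb E_j\|\Delta_j\|^2+o_P(1).$$

*Proof.* Put $Z_t=\sum_{j<t}\Delta_j$, so that $\mathbb E\|Z_t\|^2\le K$. The difference of the two sides is a martingale with increments $2Z_j'\Delta_j+\|\Delta_j\|^2-\mathbb E_j\|\Delta_j\|^2$. Their second moments are at most $8K^2/(Np)+2K^2/N^2$. Doob's inequality concludes. ∎

**Lemma 2.** *Let $(x_t,\eta_t)$ be adapted, standard normal in $\mathbb R^{p+1}$ and independent of $\mathcal F_{t-1}$. Let $h$ be piecewise continuous, and let $d_t$ be predictable with norm bounded by a constant. Then*
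$$\Big\|\sum_{j<t}\Big\{\frac{h_{tj}x_j\eta_j}{\sqrt{Np}}-\frac{(x_jx_j'-I)d_j}p\Big\}\Big\|^2=[h,h](t/N)+\frac1p\sum_{j<t}\|d_j\|^2+o_P(1).$$

*Proof.* First replace $h(t/N,\cdot)$ by a fixed function $g=h(\tau,\cdot)$. Lemma 1 then applies. The two parts of each increment are conditionally uncorrelated, and $\mathbb E\|(xx'-I)d\|^2=(p+1)\|d\|^2$. This gives the claim for $g$.

The functions $h(\tau,\cdot)$ form a totally bounded set in the uniform norm. Changing $g$ to $\tilde g$ moves every partial sum by at most
$$\|g-\tilde g\|_\infty\,\|X\|_{\rm op}\|\eta\|/\sqrt{Np}=\|g-\tilde g\|_\infty\,O_P(1).$$
Approximation by finite nets completes the proof. ∎

**Lemma 3.** *Let $f$ be piecewise continuous and let $\phi:[0,1]\to[0,1]$ be continuous. Suppose that*
$$G_t=f(t/N)+\frac1p\sum_{j<t}\phi_j^2G_j+o_P(1)$$
*up to a possibly random date. Up to that date, $G_t=G(t/N)+o_P(1)$, where $G(\tau)=f(\tau)+c^{-1}\int_0^\tau\phi^2G$. In particular, $G=\mathcal Tf$ if $\phi=1$, and $G=q_\phi$ if $f(\tau)=\tau$.*

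*Proof.* The sequence $G(t/N)$ satisfies the same recursion up to a vanishing Riemann-sum error. The recursion amplifies errors by at most $(1+1/p)^N\le e^{C_0}$. ∎

The next map cancels the leading fluctuation of the length of a Gaussian vector. Let $F_n$ be the distribution function of the $\chi_n$ law. On a Euclidean space of dimension $n$, define
$$\Phi(z)=F_n^{-1}\big(1-F_n(\|z\|)\big)\,\frac z{\|z\|}.$$
It is an involution and it preserves the standard Gaussian law.

**Lemma 4.** *Let $z$ be standard Gaussian, $R=\|z\|$ and $\tilde R=\|\Phi(z)\|$. Then $\mathbb E(R\tilde R/n-1)^2=o(1/n)$. In every fixed $L^m$, we have $\tilde R-R=O(1)$ and $R/\tilde R-1=O(n^{-1/2})$.*

*Proof.* The variables $G=R-\sqrt n$ and $\tilde G=\tilde R-\sqrt n$ have bounded moments of all orders. Their common law converges to $\mathcal N(0,1/2)$. They are opposite quantiles of that law and the limit is symmetric, so $G+\tilde G\to0$ in $L^2$. The first claim follows from $R\tilde R-n=\sqrt n(G+\tilde G)+G\tilde G$. The others follow because $\sqrt n/\tilde R$ is bounded in each $L^m$ for large $n$. ∎

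## B Stable models that imitate a given law

### B.1 The construction

Call $\mathbb Q$ a *target* if, under $\mathbb Q$, the vector $x_t$ is standard normal and independent of the past, and
$$y_t\mid\mathcal F_{t-1},x_t\ \sim\ \mathcal N(x_t'm_t,\varsigma_t^2),\qquad 1\le\varsigma_t^2\le1+\|x_t\|^2/p.$$
Here $m_t$ is predictable, while $\varsigma_t$ may also depend on $x_t$. Take $\bar\varepsilon,V\in(0,1/4]$ such that
$$\delta:=32(C_0+1)(\bar\varepsilon^2+V)\le1.$$

We define functions of the data recursively, starting from $\mu_1=0$ and $P_1=VI/p$. Put $d_t=m_t-\mu_t$. Let $a_t=d_t/\|d_t\|$, or a fixed unit vector if $d_t=0$, and let $\Pi_t=I-a_ta_t'$. Let $\zeta$ be the first date at which
$$\|d_t\|>\bar\varepsilon\sqrt V\qquad\text{or}\qquad\|P_t^{-1}\|_{\rm op}>(1+\delta)p/V,\tag{9}$$
with $\zeta=\infty$ if there is none. The event $\{t<\zeta\}$ is predictable.

Dropping the index $t$, and letting $\Phi$ act on $a^\perp$, set
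$$\xi=a'x,\qquad\tilde x=\Phi(\Pi x),\qquad\theta=\frac{\xi\|d\|}{p-1}\,\mathbb 1\{t<\zeta,\ |\xi|\le p^{1/4}\},$$
$$\mu^+=\mu+\theta\tilde x,\qquad P^+=P-\theta^2\Pi,$$
$$\sigma^2=\varsigma^2-\min(x'P^+x,2V),\qquad\bar\varsigma^2=\sigma^2+x'P^+x,\qquad\eta=(y-x'\mu^+)/\bar\varsigma,$$
$$\mu_{t+1}=\mu^++P^+x\,\eta/\bar\varsigma,\qquad P_{t+1}^{-1}=(P^+)^{-1}+xx'/\sigma^2.\tag{10}$$
By (9), $\theta^2\le2\xi^2\bar\varepsilon^2V/p^2$ and $\theta^2\|P^{-1}\|_{\rm op}\le p^{-1/2}/4$. Therefore $0\prec P_{t+1}\preceq P^+\preceq VI/p$. Also, $\sigma^2\ge1/2$ and $\bar\varsigma\ge\varsigma$.

For a fixed $\beta$, the law $\tilde{\mathbb P}_\beta$ generates date $t$ as follows. Draw $\xi\sim\mathcal N(0,1)$, which determines $\theta$. Then draw
$$\tilde x\sim\mathcal N\big(\theta\Pi P^{-1}(\beta-\mu),\ \Pi-S\big),\qquad S=\theta^2\Pi P^{-1}\Pi.\tag{11}$$
Finally, set $x=\xi a+\Phi(\tilde x)$ and draw $y\sim\mathcal N(x'\beta,\sigma^2)$. Let $\tilde{\mathbb P}$ be the mixture of these laws over $\beta\sim\mathcal N(0,VI/p)$.

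**Lemma 5.**

*(a) Under $\tilde{\mathbb P}$, the pair $(x_t,\eta_t)$ is standard normal and independent of the past. The increments $\Delta_t=\mu_{t+1}-\mu_t$ are martingale differences. For an absolute constant $C$,*
$$(\mathbb E_t\|\Delta_t\|^4)^{1/2}+p\,\|\mathbb E_t[\Delta_t\Delta_t']\|_{\rm op}\le C(\|d_t\|^2+V^2)/p.$$

*(b) With $\tilde{\mathbb P}$-probability tending to one, the second condition in (9) never occurs.*

*(c) Set $g_0=\bar\varepsilon\sqrt{1+\delta}\,(1+2p^{-1/4})$. There are laws $\mathbb P_\beta\in\mathcal S(g_0+g_0^2+Cp^{-1/2})$, with loadings $\beta$ and conditionally Gaussian noise of variance $\sigma_t^2$, whose mixture $\mathbb P$ over $\beta\sim\mathcal N(0,VI/p)$ satisfies*
$$\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\to0,\qquad\mathrm{TV}(\tilde{\mathbb P},\mathbb Q)\le\tilde{\mathbb P}(\zeta\le N)+o(1).$$

*Proof.* **(a)** We show by induction that $\beta\mid\mathcal F_{t-1}\sim\mathcal N(\mu_t,P_t)$. Suppose this holds at date $t$. Given the past and $\xi$, equation (11) makes $(\beta-\mu,\tilde x)$ a centered Gaussian vector with covariance
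$$\begin{pmatrix}P&\theta\Pi\\ \theta\Pi&\Pi\end{pmatrix}.$$
Thus $\tilde x\sim\mathcal N(0,\Pi)$ independently of $\xi$, and $x\sim\mathcal N(0,I)$. Observing $x$ is equivalent to observing $(\xi,\tilde x)$, after which $\beta\sim\mathcal N(\mu^+,P^+)$. Hence $y\mid x\sim\mathcal N(x'\mu^+,\bar\varsigma^2)$, and (10) is the Gaussian posterior update.

The moment bounds follow from
$$\Delta_t=\theta\tilde x+P^+x\eta/\bar\varsigma\tag{12}$$
by conditioning on $\xi$ and using $\|P^+\|_{\rm op}\le V/p$ and $\bar\varsigma\ge1$.

**(b)** We have $(P^+)^{-1}\preceq P^{-1}+2\theta^2P^{-2}$. Moreover, $\theta=0$ unless $\|P^{-1}\|_{\rm op}\le2p/V$. Summing over dates gives
$$\frac Vp\|P_t^{-1}\|_{\rm op}\le1+\frac{16\bar\varepsilon^2}p\sum_{j\le N}\xi_j^2+\frac{2V}p\|X\|_{\rm op}^2.$$
The $\xi_j$ are i.i.d. standard normal. With probability tending to one, $\sum_j\xi_j^2\le2N$ and the right side is at most $1+\delta$.

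**(c)** *Size of the feedback.* Put
$$g=\mathbb 1\{t<\zeta\}\,\frac{\|d\|}{p-1}\,\Pi P^{-1}(\beta-\mu).$$
The mean in (11) is $\xi g$ when $|\xi|\le p^{1/4}$, and zero otherwise. Under $\tilde{\mathbb P}$, the vector $P^{-1}(\beta-\mu)$ is $\mathcal N(0,P^{-1})$ given the past. Gaussian concentration and (9) give $\tilde{\mathbb P}(\|g\|>g_0)\le e^{-\sqrt p/2}$.

Define $\mathbb P_\beta$ like $\tilde{\mathbb P}_\beta$, except that $x_t$ is drawn from $\mathcal N(0,I)$ whenever $\|g\|>g_0$. Then $\mathrm{TV}(\mathbb P,\tilde{\mathbb P})\le Ne^{-\sqrt p/2}\to0$.

Now fix $\beta$ and a past with $\|g\|\le g_0$, and note that $g_0\le1/2$. Given $\xi$, the density of (11) with respect to $\mathcal N(0,\Pi)$ has second moment at most
$$\det(I-S^2)^{-1/2}e^{\xi^2\|g\|^2}\le e^{1+\xi^2/4},$$
because $\|S\|_F\le1/4$. This bound is integrable in $\xi$. As $\Phi$ preserves the Gaussian law, the conditional density of $x$ with respect to $\mathcal N(0,I)$ is bounded in $L^2$ by an absolute constant. The Cauchy–Schwarz inequality then yields (3).

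The vector $\check x=\xi a+\tilde x$ has second moment matrix
$$I+\kappa_p(ga'+ag'+gg')-\mathbb E_t[S],\qquad\kappa_p=\mathbb E[\xi^2\mathbb 1\{|\xi|\le p^{1/4}\}]\le1.$$
Since $g\perp a$, this matrix is within $g_0+g_0^2+p^{-1/2}$ of $I$. For a unit vector $b$, Lemma 4 shows that $b'(x-\check x)$ is $O(p^{-1/2})$ in $L^4$ under the standard Gaussian law. It is therefore $O(p^{-1/2})$ in $L^2$ under the conditional law. This proves (2).

*Distance to the target.* The predictors have the same conditional law under $\tilde{\mathbb P}$ and $\mathbb Q$. For $t<\zeta$, the conditional means of $y$ differ by
$$x'\mu^+-x'm=\xi\|d\|\Big(\mathbb 1\{|\xi|\le p^{1/4}\}\frac{\|\Pi x\|\,\|\tilde x\|}{p-1}-1\Big).$$
By Lemma 4, this has mean square $o(1/p)$. The conditional variances differ by $(x'P^+x-2V)_+\le(\|x\|^2/p-2)_+$, whose mean square is exponentially small. Both variances are at least one. The Kullback–Leibler divergence of each step before $\zeta$ is thus $o(1/p)$, uniformly in the past.

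Let $\mathbb Q'$ use the transitions of $\mathbb Q$ before $\zeta$ and those of $\tilde{\mathbb P}$ from $\zeta$ on. The chain rule and Pinsker's inequality give $\mathrm{TV}(\tilde{\mathbb P},\mathbb Q')\to0$. Finally,
$$\mathrm{TV}(\mathbb Q',\mathbb Q)\le\mathbb Q'(\zeta\le N)\le\tilde{\mathbb P}(\zeta\le N)+o(1).\qquad∎$$

### B.2 The case of weak signals

**Lemma 6.** *Let Assumptions 2.1 and 2.2 hold. Take $V=vs^2$ and $\bar\varepsilon=\lambda's\sqrt{N/p}$, with $v>0$ and $0<\lambda'<\lambda$ fixed. Suppose that $\varsigma_t^2\le1+Cs^2\|x_t\|^2/p$. Then $\mathbb P_\beta\in\mathcal S(\varepsilon)$ for large $N$, and the first condition in (9) reads $\|d_t\|/r>\lambda'\sqrt v$. Under $\tilde{\mathbb P}$, for $t\le\zeta$,*
$$\frac{\mu_t}r=\sum_{j<t}\Big\{\frac{v\,x_j\eta_j}{\sqrt{Np}}+\frac{(x_jx_j'-I)\,d_j/r}p\Big\}+o_P(1).\tag{13}$$

*Proof.* We have $\delta\to0$, $\bar\varepsilon\to0$ and $\bar\varepsilon\sqrt p=\lambda's\sqrt N\to\infty$. The feedback in Lemma 5(c) is therefore $(1+o(1))\bar\varepsilon\le\varepsilon$.

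Let $j<\zeta$. By Lemma 4, $\|\tilde x-x\|=O(1)$ in $L^4$, so
$$\mathbb E_j\big\|\theta\tilde x-(xx'-I)d/p\big\|^2=O(\|d\|^2/p^2)=o(r^2/N).$$
Next, $\|P^+-VI/p\|_{\rm op}=o(V/p)$ by (9), and $0\le\bar\varsigma^2-1\le Cs^2\|x\|^2/p$. Hence
$$\mathbb E_j\big\|P^+x\eta/\bar\varsigma-Vx\eta/p\big\|^2=o(V^2/p)=o(r^2/N).$$
Both errors are martingale differences. Equation (12) and Doob's inequality give (13). ∎

## C Proof of Theorem 1

Adding $x_t'\bar\beta$ to $y_t$ preserves the filtration and maps stable models to stable models. We may thus assume that $\bar\beta=0$. Use the construction with
$$m_t=\beta_t,\qquad\varsigma_t=1,\qquad\bar\varepsilon=\kappa\varepsilon,\qquad V=\rho=\kappa^4\varepsilon^2,$$
where $\kappa\le1/4$ is a constant small enough that $\delta\le1$. Then $g_0\le\varepsilon/2$, so $\mathbb P_\beta\in\mathcal S(\varepsilon)$. The first condition in (9) reads $\|d_t\|>V/\kappa$.

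Apply Lemma 1 to $\Delta_j\mathbb 1\{j<\zeta\}$. By Lemma 5(a), for $t\le\zeta$,
$$\|d_t\|^2\le2\rho^2+2\|\mu_t\|^2\le2V^2+\frac{2C}p\sum_{j<t}(\|d_j\|^2+V^2)+o_P(1),$$
where $C$ is absolute. Gronwall's inequality gives $\|d_t\|\le C'V+o_P(1)$, with $C'$ depending only on $C_0$. Choose $\kappa<1/C'$. Together with Lemma 5(b), this shows that $\tilde{\mathbb P}(\zeta\le N)\to0$. Lemma 5(c) then gives $\mathrm{TV}(\mathbb P,\mathbb Q)\to0$.

A test of level $\alpha$ on $\mathcal S(\varepsilon)$ rejects with probability at most $\alpha$ under the mixture $\mathbb P$. This proves the last claim. ∎

## D Proof of Theorem 2

### D.1 Part (i)

Draw a centered Gaussian path with $\mathrm{Cov}(\beta_t,\beta_j)=s^2k_{tj}I/p$, and let $\mathbb Q$ be the resulting mixture of the models (1). By Bernstein's inequality and a union bound, the path belongs to $\mathcal D(k)$ with probability tending to one.

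The law $\mathbb Q$ is a target. Indeed, the posterior of $\beta_t$ is Gaussian with covariance at most $s^2\|k\|_\infty I/p$, so that $\varsigma_t^2\le1+Cs^2\|x_t\|^2/p$. Its mean is
$$m_t=\frac{s^2}pX_{<t}'D_t\Omega_t^{-1}y_{<t},\qquad D_t=\mathrm{diag}(k_{tj})_{j<t},\qquad\Omega_t=I+\frac{s^2}p(k_{ij}\,x_i'x_j)_{i,j<t}.$$
Choose $\lambda'\in(0,\lambda)$ with $B(v)<\lambda'^2v$, and use the construction as in Lemma 6. We work under $\tilde{\mathbb P}$.

Schur's inequality for entrywise products gives
$$\|\Omega_t-I\|_{\rm op}\le s^2\|k\|_\infty\|X\|_{\rm op}^2/p=o_P(1).$$
Next,
$$y_t-\eta_t=x_t'\mu_t+\theta_tx_t'\tilde x_t+(\bar\varsigma_t-1)\eta_t.$$
Each term has mean square $O(s^2)$, the first because $\mathbb E\|\mu_t\|^2\le\mathbb E\|\beta\|^2=V$. Thus $\|y-\eta\|=o_P(\sqrt N)$. Since $\|X\|_{\rm op}=O_P(\sqrt p)$, it follows that
$$\frac{m_t}r=\sum_{j<t}\frac{k_{tj}x_j\eta_j}{\sqrt{Np}}+o_P(1).$$

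Subtract (13), and apply Lemma 2 with $h=k-v$ and the bounded sequence $\mathbb 1\{j<\zeta\}d_j/r$. For $t\le\zeta$, this gives
$$\frac{\|d_t\|^2}{r^2}=[k-v,k-v](t/N)+\frac1p\sum_{j<t}\frac{\|d_j\|^2}{r^2}+o_P(1).$$
By Lemma 3, the left side is at most $B(v)+o_P(1)$. As $B(v)<\lambda'^2v$, Lemma 5(b) yields $\tilde{\mathbb P}(\zeta\le N)\to0$. Hence $\mathrm{TV}(\mathbb P,\mathbb Q)\to0$.

It remains to condition the two priors on $\mathcal D(k)$ and on $|\|\beta\|^2/V-1|\le N^{-1/3}$. This changes the two mixtures by $o(1)$. ∎

### D.2 Part (ii): coverage

From now on, $d_t$ is defined by (5). Fix a stable model and a pair $(h,J)$. Put $V=\|\beta\|^2$ and
$$\ell_t=d_t'(\Sigma_t-I)\beta,\qquad\text{so that}\qquad|\ell_t|\le\varepsilon\sqrt V\|d_t\|.$$
Let $\hat d_t=d_t\mathbb 1\{\|d_t\|\le2w\}$. On the event $\max_t\|d_t\|\le2w$, recursion (5) gives the identity
$$y_tx_t'd_t=\frac1{\sqrt{Np}}\sum_{j<t}h_{tj}\beta'\Sigma_j\beta+\ell_t-\frac1p\sum_{j<t}\ell_j+E_{1t}+E_{2t}-E_{3t},\tag{14}$$
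where
$$E_{1t}=\hat d_t'(x_ty_t-\Sigma_t\beta),\qquad E_{2t}=\frac1{\sqrt{Np}}\sum_{j<t}h_{tj}\beta'(x_jy_j-\Sigma_j\beta),$$
$$E_{3t}=\frac1p\sum_{j<t}\beta'(x_jx_j'-\Sigma_j)\hat d_j.$$
The first term on the right of (14) is within $\varepsilon V\sqrt{N/p}$ of $VH_t$. The weights satisfy $0\le\omega_t\le w$, and their definition gives
$$\sum_t\omega_t\Big(\ell_t-\frac1p\sum_{j<t}\ell_j\Big)=\sum_{t/N\in J}\ell_t.$$
The left side of (6) therefore exceeds the first two terms on its right by at most
$$\mathcal E=\frac1N\sum_t\omega_t(E_{1t}+E_{2t}-E_{3t}).$$

The $E_{1t}$ are martingale differences, while each $E_{2t}$ and $E_{3t}$ is a sum of martingale differences. By (3), $\mathbb E_t[y_t^2(a'x_t)^2]\le2\sqrt M(1+V)$ for unit vectors $a$. Hence
$$\|\mathcal E\|_{L^2}\le M^{1/4}(1+V)\Big(\frac{2\sqrt2\,w^2}{\sqrt N}+\frac{\sqrt2\,w}{\sqrt p}+\frac{2w^2\sqrt N}p\Big)\le\frac{7M^{1/4}w^3(1+V)}{\sqrt N}.$$
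By Chebyshev's inequality, the $i$-th pair excludes $V$ with probability at most $\alpha/(4i^2)$. These bounds sum to less than $\alpha$. ∎

### D.3 Part (ii): power

Fix a pair $(h,J)$. All estimates below are uniform on $\mathcal D(k)$.

Replacing $y_j$ by $e_j$ in the first sum of (5) changes it by at most $\|X\|_{\rm op}\|y-e\|/\sqrt{Np}=O_P(s)$. Apply Lemmas 2 and 3 up to the first date at which $\|d_t\|>2w$. They give
$$\|d_t\|^2=\mathcal T[h,h](t/N)+o_P(1).$$
Since $\mathcal T[h,h]\le e^{1/c}$, such a date exists only with vanishing probability.

Now $\mathbb E_t[y_tx_t'd_t]=\beta_t'd_t$. Expand $\beta_t'd_t$ with (5), using $\mathbb E_j[x_jy_j]=\beta_j$ and $\mathbb E_j[x_jx_j']=I$. The martingale terms are bounded as in Section D.2, so
$$\frac1N\sum_t\omega_ty_tx_t'd_t=\frac1N\sum_t\frac{\omega_t}{\sqrt{Np}}\sum_{j<t}h_{tj}\langle\beta_t,\beta_j\rangle+O_P(N^{-1/2}).$$

For any sequence $f_t$, we have $\sum_t\omega_tf_t=\sum_{t/N\in J}G_t$, where $G_t=f_t+p^{-1}\sum_{j<t}G_j$. By Lemma 3, it follows that $N^{-1}\sum_t\omega_tf(t/N)\to\int_J\mathcal Tf$ for piecewise continuous $f$.

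Take $V=vs^2$ and divide (6) by $r$. The left side minus the right side equals $\Lambda(v)+(1+v)\,o_P(1)$, uniformly in $v\ge0$, where
$$\Lambda(v)=\int_J\Big\{\mathcal T[h,k-v]-\lambda\sqrt{v\,\mathcal T[h,h]}\Big\}.$$

Let $v_0\in F$. By piecewise continuity, $\mathcal T[k-v_0,k-v_0]>\lambda^2v_0$ on some interval $J$ of positive length with rational endpoints. The choice $h=(k-v_0)/\|k-v_0\|_\infty$ then gives $\Lambda(v_0)>0$. By dominated convergence, so does one of the enumerated step functions. That pair excludes $s^2v$ for all $v$ in a neighborhood of $v_0$, with probability tending to one.

For $h=-1$ and $J=[0,1]$, the function $\Lambda$ grows linearly. This pair excludes all $v$ above a fixed constant. Finitely many neighborhoods cover the rest of $F$, which proves (ii).

Finally, suppose that $\lambda<\lambda_*$. Then $B(v)>\lambda^2v$ for every $v>0$. Also $B(0)>0$, since otherwise $B(v)=O(v^2)$ and $\lambda_*=0$. We may thus take $F=[0,\infty)$. If $\lambda>\lambda_*$, part (i) applies to some $v>0$. ∎

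## E Proof of Theorem 3

Write $L(\phi)=\int_0^1(1-\phi)^2q_\phi$.

### E.1 Part (i)

Choose a feasible $\phi$ with $L(\phi)<\gamma^2$. After multiplying it by a constant slightly below one, we may also assume that $\max\phi^2q_\phi<\lambda'^2$ for some $\lambda'<\lambda$.

Use Lemma 6 with $v=1$, $\varsigma_t=1$ and $m_t=(1-\phi_t)\mu_t$. This target is well defined because $\mu_t$ is predictable. The vector $d_t$ of Appendix B is then $-\phi_t\mu_t$. Equation (13) and Lemmas 2 and 3 give, for $t\le\zeta$,
$$\|\mu_t\|^2/r^2=q_\phi(t/N)+o_P(1).$$
Hence $\tilde{\mathbb P}(\zeta\le N)\to0$, and the laws $\mathbb P$, $\tilde{\mathbb P}$ and $\mathbb Q$ are within $o(1)$ of each other. Since $\sigma_t^2\in[1-2s^2,1]$, the mixture $\mathbb P$ puts weight $1-o(1)$ on $\mathcal S_s(\varepsilon)$.

Under $\mathbb Q$, we have $y_t=x_t'm_t+e_t$ with independent standard normal $e_t$. The leverage budget implies $N^{-1}\sum_t\pi_te_t=O_P(N^{-1/2})=o_P(r)$. By the Cauchy–Schwarz inequality,
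$$\bar R\le\Big(\frac1N\sum_t(x_t'm_t)^2\Big)^{1/2}+o_P(r)=r\sqrt{L(\phi)}+o_P(r).$$
Thus $\mathbb P(\bar R\ge\gamma r)\to0$ under the mixture, which proves (i). ∎

### E.2 Part (ii)

*Choice of $\phi$.* Put $\Psi_\phi(\tau)=c^{-1}\int_\tau^1(1-\phi)$, and consider the map
$$\phi\longmapsto\min\Big\{\frac1{1+\Psi_\phi},\ \frac\lambda{\sqrt{q_\phi}}\Big\}.$$
It is continuous from $C([0,1],[0,1])$ to itself, and its values are uniformly Lipschitz. Schauder's theorem provides a fixed point $\phi$, which is feasible in (7). Write $q=q_\phi$ and $\chi=1-\phi-\phi\Psi_\phi$. Then
$$\chi\ge0,\qquad\text{and}\qquad\phi\sqrt q=\lambda\ \text{ wherever }\chi>0.\tag{15}$$

*Leverage.* Let $b_t$ follow (8), and put $\pi_t^0=(1-\phi_t)x_t'b_t$. All estimates are uniform on $\mathcal S_s(\varepsilon)$. We first derive them up to the first date at which $\|b_t\|^2>q(1)+1$. We have
$$b_{t+1}-b_t=\frac{x_t\psi_t}{\sqrt{Np}}+\frac{\phi_tb_t}p,\qquad\psi_t=y_t-\phi_t\sqrt{N/p}\;x_t'b_t.$$
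The conditional mean of this increment has norm $O(s/\sqrt{Np}+\varepsilon/p)=o(1/N)$. By (3), the centered increment satisfies the hypotheses of Lemma 1. Its conditional mean square is
$$\frac{\mathbb E_t[\psi_t^2]+o(1)}N=\frac1N+\frac{\phi_t^2\|b_t\|^2}p+o(1/N).$$
Lemmas 1 and 3 give $\|b_t\|^2=q(t/N)+o_P(1)$, so the stopping date is reached only with vanishing probability. By (2) and (3), it follows that $N^{-1}\sum_t(\pi_t^0)^2\to L(\phi)$ in probability.

*Return.* Put $\ell_t=b_t'(\Sigma_t-I)\beta$. Then $|\ell_t|/r\le\lambda\sqrt{q(t/N)}+o_P(1)$. Taking the scalar product of (8) with $\beta$ gives
$$\beta'b_t=\frac{rt}N-\frac1p\sum_{j<t}\phi_j\ell_j+o_P(r),$$
because the martingale part is $O_P(s/\sqrt p)=o_P(r)$. Moreover, $\mathbb E_t[\pi_t^0y_t]=(1-\phi_t)(\beta'b_t+\ell_t)$. Exchanging the order of summation and using (15), we get
$$\frac1{Nr}\sum_t\pi_t^0y_t=\int_0^1(1-\phi)\tau\,d\tau+\frac1{Nr}\sum_t\chi(t/N)\ell_t+o_P(1)\ \ge\ \int_0^1\big\{(1-\phi)\tau-\chi\phi q\big\}\,d\tau+o_P(1).$$
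By Fubini's theorem, $\int\phi^2q\,\Psi_\phi=\int(1-\phi)(q-\tau)$. The last integral therefore equals $L(\phi)$.

For a small $\iota>0$, take the position $\pi_t^0/\sqrt{L(\phi)+\iota}$ as long as the budget allows it, and zero afterwards. The budget binds with vanishing probability, so
$$\bar R/r\ge\frac{L(\phi)}{\sqrt{L(\phi)+\iota}}+o_P(1).$$
Since $L(\phi)\ge\gamma_*^2$, this proves (ii).

Comparing the last bound with part (i) shows that $L(\phi)=\gamma_*^2$, so the infimum in (7) is attained. It is zero exactly when $\phi\equiv1$ is feasible. For this function, $q_\phi(\tau)=c(e^{\tau/c}-1)$, read as $\tau$ when $c=\infty$. Feasibility is thus equivalent to $\lambda^2\ge c(e^{1/c}-1)$. ∎
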